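# Fault-Tolerant Asymptotic Tracking of Uncertain MIMO Nonlinear Systems with a Finite Set of Control Directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single-input system has two possible control directions, and a loss of actuator effectiveness does not change which one is right. With several inputs, a fault can destabilize a direction that worked before. We determine how many candidate directions are then needed. For $m\ge2$ outputs and $p\ge m$ actuators, we construct a finite set of matrices such that, for every input matrix $B$ of full row rank, one member $K$ makes $B\rho K$ positive stable for all nonnegative diagonal faults $\rho$ that preserve the rank, total failures included. The smallest such set has $2^{\Theta(m^2p\log(2p/m))}$ members. In particular, $2^{\Theta(m^3)}$ multipliers are necessary and sufficient to make every invertible $m\times m$ matrix D-stable. A Nussbaum-type search over such a set gives global asymptotic tracking with finitely many changes of direction, even if faults recur forever. The tracking result covers canonical-form systems whose gain is $B$ times a state-dependent positive definite factor with a known ratio of bounds. It requires piecewise Lipschitz faults with an unknown positive dwell time and rank margin. For $m\ge3$, no countable set of directions can tolerate all faults under the usual controllability condition with a continuous auxiliary matrix.

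## I. Introduction

We study the uncertain system

$$
\dot x_i=x_{i+1}\ \ (i<n),\qquad \dot x_n=f(\bar x,t)+g\,u_a,\qquad y=x_1, \tag{1}
$$

where $x_i\in\mathbb R^m$ and $\bar x=(x_1,\dots,x_n)$. The $p\ge m$ actuators deliver

$$
u_a=\rho(t)u+\varepsilon(t), \tag{2}
$$

where $u$ is the command, $\rho$ is an unknown diagonal effectiveness matrix and $\varepsilon$ is an unknown bias. The gain is $g=\Gamma(x_1,\dots,x_{n-1},t)B$, with $B\in\mathbb R^{m\times p}$ an unknown constant matrix and $\Gamma$ unknown, symmetric and positive definite. This covers every constant gain, as well as mechanical systems with an unknown constant transmission.

Most low-complexity controllers for (1) act along a fixed direction $K\in\mathbb R^{p\times m}$ and adapt a scalar gain. They need a controllability condition linking $K$ to $g\rho$. The traditional one is sign definiteness of $g\rho K+K^T\rho g^T$; see [1], [3], [4]. Zhou, Huang and Song [1] relaxed it for $K=I$. They require only that $\alpha g\rho+\rho g^T\alpha$ be sign definite for some unknown differentiable matrix $\alpha\succ0$, and they find the sign with a Nussbaum gain [5], [6]. Reference [2] extends the condition to $p>m$, with a known allocation matrix as $K$. In each case the designer must already hold, up to sign, a direction that survives the faults.

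Without faults, this knowledge can be replaced by a finite search. There is a finite *unmixing set* such that every invertible $B$ is stabilized by one of its members. The idea is due to Byrnes and Willems [7] and the proof to Mårtensson [8]; see also [9], [10]. The proof uses a net in the orthogonal group, and the net must be refined without limit as the faults deepen (Remark 2). For $p=m$, tolerance of all faults is the classical property of D-stability [11]. To our knowledge, it was not known whether a finite set of directions can provide it.

This paper shows that it can, and determines the order of the exponent in its size. The contributions are as follows.

1) There is a finite set of directions that contains, for every $B$ of full row rank, one direction valid for all rank-preserving faults. For $m\ge2$ and a fixed ratio of bounds on $\Gamma$, the logarithm of its minimum size has order $m^2p\log(2p/m)$ (Theorem 1).

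2) For $m\ge3$, no countable set of directions achieves this with an auxiliary matrix that is continuous across the faults, as in [1], [2] (Theorem 2).

3) Under piecewise Lipschitz faults with a dwell time and a rank margin, a continuous controller achieves global asymptotic tracking and eventually stops changing direction (Theorem 3). Below the lower bound of Theorem 1, no deterministic controller that applies a nonnegative gain along the listed directions can guarantee both (Theorem 4).

Identification [12] and persistent dithering [13] are other ways to treat an unknown gain. They do not select from a fixed list, and our lower bounds do not apply to them.

Section II states the problem. Section III constructs and counts the directions, Section IV treats tracking, Section V applies the result to robots, and Section VI concludes.

## II. Preliminaries and Problem Statement

### A. Notation

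We write $\operatorname{He}(A)=A+A^T$. A matrix is *positive stable* if all its eigenvalues have positive real part. The minor of $A$ with rows $J'$ and columns $J$ is $A[J',J]$, and $A[J]=A[J,J]$. The empty minor is $1$, a dot stands for all rows or all columns, and $\triangle$ is the symmetric difference. An $m\times p$ or $p\times m$ matrix is *generic* if all its $m\times m$ minors are nonzero.

### B. Fault-Tolerant Unmixing Sets

Fix $\chi\ge1$. A diagonal matrix $\rho$ with $0\preceq\rho\preceq I$ is an *admissible fault* for $B$ if $\operatorname{rank}B\rho=m$. Any other fault leaves some output direction without actuation.

**Definition 1.** A matrix $K\in\mathbb R^{p\times m}$ *serves* $B$ if $\Gamma B\rho K$ is positive stable for every admissible $\rho$ and every symmetric $\Gamma$ with $I\preceq\Gamma\preceq\chi I$. A set is *fault-tolerant unmixing* if every $B$ of full row rank is served by one of its members. The least cardinality of such a set is $N(m,p,\chi)$.

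For $p=m$ and $\chi=1$, "$K$ serves $B$" means that $KB$ is D-stable. For $m=1$, the $2^p$ sign vectors form a smallest set.

### C. Problem Statement

Let $e=y-y^*$. The objective is to keep the state and the input bounded, to achieve $e\to0$, and to change direction only finitely often.

**Assumption 1.** The reference $y^*$ is of class $C^n$, with bounded derivatives of orders $0$ to $n$. The state and $y^*,\dots,y^{*(n-1)}$ are available.

**Assumption 2.** The matrix $\Gamma$ is $C^1$ and $I\preceq\Gamma\preceq\chi I$, with $\chi$ known. The function $f$ is measurable in $t$ and continuous in $\bar x$. For a known continuous function $\varphi_f\ge0$ and an unknown constant $a_f$,

$$\|f\|+\|\dot\Gamma\|\le a_f\varphi_f(\bar x),$$

where $\dot\Gamma$ is the derivative along (1).

**Assumption 3.** The bias $\varepsilon$ is measurable and bounded, and $0\preceq\rho(t)\preceq I$. There are unknown constants $c_0,\tau>0$ such that $B\rho(t)B^T\succeq c_0I$ and the jumps of $\rho$ are at least $\tau$ apart. Between jumps, $\rho$ is Lipschitz with one unknown constant.

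**Remark 1.** The scale of $\Gamma$ can be absorbed in $B$, so only the ratio $\chi$ must be known. No direction is assumed known, and actuators may fail completely and recover. On the other hand, [1] does not require the factorization $g=\Gamma B$, so neither class of systems contains the other.

We use three known facts.

**Lemma 1** ([14], [15])**.** Any $j\ge k$ real polynomials of degree at most $d$ in $k$ variables take at most $(8\mathrm e\,dj/k)^k$ sign patterns in $\{-,0,+\}^j$.

**Lemma 2** (Tucker; see [16])**.** Let $G_{11}$ be an invertible principal block of $G$, indexed by $J_0$, and put

$$
T=\begin{bmatrix}G_{11}^{-1}&-G_{11}^{-1}G_{12}\\ G_{21}G_{11}^{-1}&G_{22}-G_{21}G_{11}^{-1}G_{12}\end{bmatrix}.
$$

Then $T[S]=G[J_0\triangle S]/G[J_0]$ for every index set $S$.

**Lemma 3** (potentials; see [17, Ch. 8])**.** Let each arc $E$ of a finite digraph carry numbers $a(E)$ and $d(E)\ge0$. Suppose that on every simple cycle of the underlying undirected graph, traversed either way, the sum of $a$ over the forward arcs minus its sum over the backward arcs is at most the sum of $d$ over the cycle. Then there are vertex potentials $\xi$ with

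$$|a(E)-(\xi_{\mathrm{head}(E)}-\xi_{\mathrm{tail}(E)})|\le d(E)\quad\text{for all }E.$$

## III. Control Directions With Actuator Faults

**Theorem 1.** There is an absolute constant $C$ such that, for all $p\ge m\ge2$ and $\chi\ge1$,

$$
(2p/m)^{m^2p/1024}\ \le\ N(m,p,\chi)\ \le\ (2\chi p/m)^{Cm^2p}. \tag{3}
$$

The upper bound is achieved by a set whose serving member places all eigenvalues of $\Gamma B\rho K$ in the sector $|\arg\lambda|\le\pi/3$.

**Remark 2.** Suppose that $\chi=1$ and that a floor $\rho\succeq\epsilon I$ is known. Write $B=PO$ with $P\succ0$ and $OO^T=I$. If $\|K-O^T\|\le\epsilon/2$, then $\operatorname{He}(P^{-1}B\rho K)\succeq\epsilon I$. Hence the classical net argument gives a set with at most $(1+4/\epsilon)^{mp}$ members. This bound diverges as $\epsilon\to0$, whereas (3) is independent of the depth of the faults. For $p=m$, giving up the floor raises the exponent from at most order $m^2$ to exactly order $m^3$.

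### A. Construction of the Set

The direction $B^T$ serves $B$, because $\Gamma B\rho B^T$ is a product of two positive definite matrices. We sort the generic matrices into finitely many types and show that $H^T$ serves $B$ whenever $H$ has the type of $B$. Corresponding minors of $B$ and $H$ may differ by unbounded factors, so this does not follow from continuity.

Let $\mathcal J$ be the family of subsets of $\{1,\dots,p\}$ with at most $m$ elements. Its size $L$ satisfies $2^m\le L\le(\mathrm ep/m)^m$. Put

$$
F=(2m)!,\quad \eta=\frac1{8L(2\chi)^m},\quad \delta=\frac{\eta}{8m^2},\quad \ell=\lceil\ln(F/\eta)\rceil,\quad R=7m\ell .
$$

Let $B$ be generic. For a column set $J$, let $b_J$ be the vector of minors $B[J',J]$, and set

$$w_B(J)=\|b_J\|^2=(B^TB)[J].$$

This number is positive exactly when $J\in\mathcal J$. In that case, put $\hat b_J=b_J/\|b_J\|$.

Fix a *base* $J_0\in\mathcal J$ and define

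$$v_B(S)=w_B(J_0\triangle S)/w_B(J_0).$$

A *move* is a set $E$ with $J_0\triangle E\in\mathcal J$ that is either a singleton or a pair with exactly one element in $J_0$. A *tiling* of $S$ is a partition $\mathcal T$ of $S$ into moves. We consider only $|S|\le2m$, so $S$ has at most $F$ tilings, each with at most $2m$ moves. Put

$$
v_B(\mathcal T)=\prod_{E\in\mathcal T}v_B(E),\qquad Z_B(S)=\sum_{\mathcal T\text{ tiles }S}v_B(\mathcal T),\qquad \pi_B(\mathcal T)=\frac{v_B(\mathcal T)}{Z_B(S)},
$$

with $Z_B(\emptyset)=1$.

**Lemma 4.** If $|S|\le2m$, then $v_B(S)\le FZ_B(S)$.

*Proof:* Apply Lemma 2 to $G=B^TB$, so that $v_B(S)=T[S]$. The diagonal blocks of $T$ are positive semidefinite, and its off-diagonal blocks are negative transposes of each other. If $i,j$ are both inside or both outside $J_0$, then

$$T_{ij}^2\le T_{ii}T_{jj}=v_B(\{i\})v_B(\{j\}).$$

Otherwise,

$$T_{ij}^2\le T_{ii}T_{jj}+T_{ij}^2=v_B(\{i,j\}).$$

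Consider a nonzero term in the permutation expansion of $T[S]$. By these bounds, its square is at most the product of $v_B$ over a multiset of moves that covers each element of $S$ exactly twice. The pairs in this multiset form a bipartite multigraph of maximum degree two, so they split into two matchings. The singletons complete these matchings to two tilings of $S$. The term therefore has modulus at most $Z_B(S)$, and there are at most $F$ terms. $\square$

The *descriptors* of $B$ are the following numbers, taken over all bases $J_0$:

- **(D1)** $v_B(E)Z_B(S\setminus E)/Z_B(S)$, where $|S|\le2m$ and $E$ belongs to some tiling of $S$;
- **(D2)** $v_B(S)/Z_B(S)$, where $S=J_0\triangle J$ and $J\in\mathcal J$;
- **(D3)** $B[J',J]^2/w_B(J)$, where $J\in\mathcal J$ and $|J'|=|J|$.

Those in (D1) and (D3) are at most $1$. By Lemma 4, those in (D2) are well defined and at most $F$.

**Definition 2.** The *type* of a generic $B$ records the sign of each minor of $B$. It also records the sign of $\phi-\mathrm e^{-R+j\delta}$ for each descriptor $\phi$ and each integer $0\le j\le\lceil2R/\delta\rceil$.

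Multiplying column $i$ by a positive number changes $v_B(S)$, $Z_B(S)$ and the weights of all tilings of $S$ by a common factor. This factor is $1$ if $i\notin S$, and does not otherwise depend on $S$. Hence *the descriptors and the type are invariant under positive column scaling*.

Let $B$ and $H$ have the same type. For each descriptor $\phi$,

$$
|\ln\phi(B)-\ln\phi(H)|\le\delta\quad\text{or}\quad \phi(B),\phi(H)\le \mathrm e^{-R}. \tag{4}
$$

Removing the moves of a tiling one at a time writes $\pi_B(\mathcal T)$ as a product of at most $2m$ descriptors (D1). Therefore

$$
|\ln\pi_B(\mathcal T)-\ln\pi_H(\mathcal T)|\le2m\delta\quad\text{or}\quad \pi_B(\mathcal T),\pi_H(\mathcal T)\le \mathrm e^{-R}. \tag{5}
$$

The signs of the minors and (D3) give

$$
\|\hat b_J-\hat h_J\|^2\le\delta^2+2^m\mathrm e^{-R}\le\eta^2. \tag{6}
$$

The next lemma is the main step. It rescales the columns so that $B$ and $H$ agree on all terms of significant size. The use of potentials on an exchange graph is modelled on weight splitting in valuated matroid intersection [18].

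**Lemma 5.** Let $B$ and $H$ have the same type. There are $J_0\in\mathcal J$ and a positive diagonal matrix $D$ such that the numbers

$$
P_J=\frac{w_{BD}(J)}{w_{BD}(J_0)},\qquad Q_J=\frac{w_{HD^{-1}}(J)}{w_{HD^{-1}}(J_0)}
$$

satisfy, for every $J\in\mathcal J$,

$$
|\ln(P_J/Q_J)|\le\eta\quad\text{or}\quad P_J,Q_J\le\eta. \tag{7}
$$

*Proof:* Choose $J_0$ to maximize $w_B(J)w_H(J)$. For each move $E$, define

$$
a(E)=\tfrac12\ln\frac{v_B(E)}{v_H(E)},\qquad c(E)=-\tfrac12\ln\big(v_B(E)v_H(E)\big),
$$

$$
d(E)=m\delta+\max\{c(E)-3\ell,0\}.
$$

The choice of $J_0$ gives $c(E)\ge0$. Extend $a$, $c$ and $d$ additively to tilings.

*Step 1: comparing tilings.* We claim that every tiling $\mathcal T$ of a nonempty set $S$ with $|S|\le2m$ satisfies

$$
\tfrac12|\ln\pi_B(\mathcal T)-\ln\pi_H(\mathcal T)|\le d(\mathcal T). \tag{8}
$$

This is immediate in the first case of (5). In the second case, both logarithms are at most $-R$. The left side of (8) is then at most

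$$
-\tfrac12\ln\big(\pi_B(\mathcal T)\pi_H(\mathcal T)\big)-R=c(\mathcal T)+\tfrac12\ln\big(Z_B(S)Z_H(S)\big)-R .
$$

Some tiling $\mathcal T^*$ of $S$ has $\pi_B(\mathcal T^*)\ge1/F$. By (5), $\pi_H(\mathcal T^*)\ge \mathrm e^{-2m\delta}/F$. Since $v_B(\mathcal T^*)v_H(\mathcal T^*)\le1$, it follows that

$$Z_B(S)Z_H(S)\le \mathrm e^{2m\delta}F^2\le \mathrm e^{2\ell}.$$

The left side of (8) is thus at most $c(\mathcal T)+\ell-R\le c(\mathcal T)-6m\ell\le d(\mathcal T)$, which proves the claim.

For two tilings of the same set, the normalizing factors $Z_B(S)$ and $Z_H(S)$ cancel, and (8) yields

$$
a(\mathcal T)-a(\mathcal T')\le d(\mathcal T)+d(\mathcal T'). \tag{9}
$$

*Step 2: choosing the scaling.* Form a digraph on $\{0,1,\dots,p\}$ with one arc per move. For $i\in J_0$ and $j\notin J_0$, the moves $\{i,j\}$, $\{i\}$ and $\{j\}$ give the arcs $i\to j$, $i\to0$ and $0\to j$, respectively.

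Take a simple cycle, and let $S$ be its set of nonzero vertices. Elements of $\{1,\dots,p\}\setminus J_0$ are pairwise nonadjacent, so $|S|\le2|J_0|+1$. If $|J_0|=m$, they are not adjacent to $0$ either, so $|S|\le2m$ in all cases.

Every nonzero vertex is a source or a sink. At such a vertex, the cycle uses one forward arc and one backward arc. Hence the forward arcs tile $S$, and so do the backward arcs. Inequality (9) is therefore the hypothesis of Lemma 3.

Take the potentials from that lemma, normalized by $\xi_0=0$, and put $D=\operatorname{diag}(\mathrm e^{-\xi_i/2})$. Replace $(B,H)$ by $(BD,HD^{-1})$. This leaves $c$, $d$ and all descriptors unchanged, and achieves $|a(E)|\le d(E)$. Since $\ln v_B=a-c$ and $\ln v_H=-a-c$, every move now satisfies

$$
\max\{v_B(E),v_H(E)\}\le \mathrm e^{m\delta-\min\{c(E),3\ell\}}\le \mathrm e^{m\delta}. \tag{10}
$$

In particular,

$$
\max\{v_B(E),v_H(E)\}>\mathrm e^{m\delta-3\ell}\ \Longrightarrow\ \Big|\ln\frac{v_B(E)}{v_H(E)}\Big|\le2m\delta. \tag{11}
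$$

*Step 3: passing from moves to sets.* Let $S=J_0\triangle J$, so that $P_J=v_B(S)$ and $Q_J=v_H(S)$. By symmetry, it suffices to treat the case $P_J>\eta$.

Choose a tiling $\mathcal T$ of $S$ with $\pi_B(\mathcal T)\ge1/F$. Lemma 4 gives $v_B(\mathcal T)>\eta/F^2$. By (10) and $2m^2\delta\le1$, each $E\in\mathcal T$ satisfies

$$v_B(E)>\mathrm e^{m\delta-1}\eta/F^2\ge \mathrm e^{m\delta-3\ell}.$$

Thus (11) applies to every move of $\mathcal T$. Also, (10) gives $Z_B(S)\le\mathrm eF$, so $v_B(S)/Z_B(S)>\mathrm e^{-R}$. Now write

$$
v_B(S)=\frac{v_B(S)}{Z_B(S)}\cdot\frac{1}{\pi_B(\mathcal T)}\cdot v_B(\mathcal T),
$$

and likewise for $H$. Comparing the three factors by (4), (5) and (11), respectively, gives

$$|\ln(P_J/Q_J)|\le\delta+2m\delta+4m^2\delta\le\eta.\qquad\square$$

*Proof of the upper bound in Theorem 1:* Choose one matrix $H$ of each type, and let $\mathcal K$ consist of their transposes.

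*Size.* Every set with at most $2m$ elements is a union of two members of $\mathcal J$. There are therefore at most $4m^2L^3+L^2+2^mL$ descriptors. Each is compared with $O(m^3\ell/\eta)$ thresholds. After clearing the positive denominators, the type is a sign pattern of $(2\chi p/m)^{O(m)}$ polynomials of degree at most $4m^2$ in the $mp$ entries of $B$. Lemma 1 gives the upper bound in (3) on $|\mathcal K|$.

*Generic $B$ and positive $\rho$.* Let $H$ represent the type of $B$. Since $B\rho$ has the same type, we may apply Lemma 5 to $(B\rho,H)$. Put $\tilde B=B\rho D$ and $\tilde H=HD^{-1}$, so that $\tilde B\tilde H^T=B\rho H^T$.

Let $\Gamma_J$ be the compound matrix of $\Gamma$ of order $|J|$. It satisfies $I\preceq\Gamma_J\preceq\chi^mI$. By the Cauchy–Binet formula, $\det(I+z\Gamma\tilde B\tilde H^T)$ and $\det(I+z\Gamma\tilde B\tilde B^T)$ are positive multiples of

$$
\psi(z)=\sum_{J\in\mathcal J}z^{|J|}\sqrt{P_JQ_J}\;\hat h_J^T\Gamma_J\hat b_J
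\quad\text{and}\quad
\psi_0(z)=\sum_{J\in\mathcal J}z^{|J|}P_J\,\hat b_J^T\Gamma_J\hat b_J ,
$$

respectively.

Let $|z|=1$ and $|\arg z|\le2\pi/3$. Then $|1+z\lambda|\ge(1+\lambda)/2$ for all $\lambda>0$. The eigenvalues of $\Gamma\tilde B\tilde B^T$ are positive, so

$$
|\psi_0(z)|\ge2^{-m}\psi_0(1)\ge2^{-m}\sum_JP_J .
$$

By (6), the $J$th terms of $\psi$ and $\psi_0$ differ by at most $2\eta\chi^mP_J$ in the first case of (7). In the second case they differ by at most $2\eta\chi^m$. As $P_{J_0}=1$,

$$
|\psi(z)-\psi_0(z)|\le4\eta\chi^mL\sum_JP_J=2^{-m-1}\sum_JP_J .
$$

Hence $\psi(z)\ne0$. The argument applies to every positive multiple of $\rho$. Therefore the spectrum of $\Gamma B\rho H^T$ lies in the closed set

$$\Sigma=\{0\}\cup\{\lambda\neq0:|\arg\lambda|\le\pi/3\}.$$

*General $B$ and $\rho$.* Every $B$ is a limit of generic matrices of a single type, since there are finitely many types. Let $H$ represent that type. By continuity, the spectrum of $\Gamma B\rho H^T$ lies in $\Sigma$ for all diagonal $\rho\succeq0$. Moreover, $B[\cdot,J]H[\cdot,J]\ge0$ and $H[\cdot,J]\ne0$ whenever $|J|=m$. If $\rho$ is admissible, then

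$$
\det(B\rho H^T)=\sum_{|J|=m}\rho[J]\,B[\cdot,J]\,H[\cdot,J]>0 .
$$

Thus zero is not an eigenvalue, and $H^T$ serves $B$. $\square$

### B. Necessary Size of the Set

The lower bound in (3) follows from the next lemma, with $\Gamma=I$. Its counting step is a variant of classical bounds for threshold functions [19] and realizable oriented matroids [20].

**Lemma 6.** Let $p\ge m\ge2$ and $|\mathcal K|<(2p/m)^{m^2p/1024}$. There is a generic $B$ such that every $K\in\mathcal K$ has an admissible fault $\rho_K$ for which $B\rho_KK$ has a real eigenvalue $\le0$.

*Proof:* Suppose first that $p\ge4$. Put

$$r=\min\{m-1,\lfloor p/4\rfloor\},\qquad q=\lfloor p/(2r)\rfloor\ge2,\qquad k=r+1.$$

Let $\mathbf e_0,\dots,\mathbf e_r$ be the standard basis of $\mathbb R^k$. Consider matrices $Y\in\mathbb R^{k\times p}$ whose first $rq$ columns are $\mathbf e_i-j\mathbf e_0$, for $1\le i\le r$ and $0\le j<q$. At least $p/2$ columns remain free. For a free column $z$ and any $j\in\{0,\dots,q-1\}^r$, one maximal minor of $Y$ equals, up to a fixed sign,

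$$
\det[z,\ \mathbf e_1-j_1\mathbf e_0,\ \dots,\ \mathbf e_r-j_r\mathbf e_0]=z_0+j_1z_1+\dots+j_rz_r. \tag{12}
$$

Let $n_r$ count the nowhere-zero sign functions of $j$ obtained from (12) as $z$ varies. Take one counted by $n_{r-1}$. Perturb its coefficients so that the numbers

$$(z_0+j_1z_1+\dots+j_{r-1}z_{r-1})/j_r,\qquad j_r\ne0,$$

are distinct. Varying $z_r$ then produces $(q-1)q^{r-1}+1\ge q^{r/2}$ different extensions. Hence $n_r\ge q^{r(r+1)/4}$.

The free columns can be chosen independently, so the minors (12) take at least $q^{r(r+1)p/8}$ nowhere-zero sign patterns. Since $r(r+1)\ge m^2/32$ and $q^4\ge2p/m$, this number exceeds $|\mathcal K|$. If $p\le3$, take instead $k=1$ and let $Y$ be any row of signs. This gives $2^p>|\mathcal K|$ patterns.

Choose $W\in\mathbb R^{m\times k}$ so that all maximal minors of $KW$ are nonzero for every generic $K\in\mathcal K$. This is possible because any $k$ rows of such a $K$ are independent. Each $KW$ matches at most one of the patterns above, so some $Y$ matches none of them.

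For each generic $K\in\mathcal K$, there is then a $k$-set $J$ with

$$Y[\cdot,J]\,(KW)[J,\cdot]<0.$$

Let $\rho^J$ be the coordinate projection onto $J$. We have $\det(Y\rho^JKW)<0$, so $WY\rho^JK$ has a negative eigenvalue of odd multiplicity. A negative eigenvalue persists under small real perturbations. We may therefore take $B$ generic and close to $WY$, and $\rho_K\succ0$ close to $\rho^J$.

If $K$ is not generic, choose an $m$-set $J$ with $K[J,\cdot]=0$. Then $\rho_K=\rho^J$ is admissible for $B$, and $B\rho_KK$ is singular. $\square$

### C. The Auxiliary Matrix Must Jump

Suppose that a continuous auxiliary matrix satisfies the uniform definiteness condition of [1], [2] across a jump from $\rho$ to $\rho'$. Its value at the jump then works for both faults. The next result shows that no countable list of directions can ensure this for all faults.

**Theorem 2.** Let $p\ge m\ge3$ and let $\mathcal K$ be countable. For Lebesgue-almost every $B$, each $K\in\mathcal K$ has two admissible faults $\rho,\rho'$ for which no symmetric $\alpha\succ0$ satisfies

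$$
\operatorname{He}(\alpha B\rho K)\succ0\quad\text{and}\quad\operatorname{He}(\alpha B\rho'K)\succ0 . \tag{13}
$$

*Proof:* Switch off the last $p-m$ actuators. This reduces the problem to $p=m$, with $B$ invertible for almost every choice. A singular $K$ cannot satisfy (13), so let $K$ be invertible and put $A=KB$.

Suppose that, for each $\epsilon\in(0,1)$, (13) is solvable with

$$\rho=\operatorname{diag}(\epsilon,\dots,\epsilon^m),\qquad \rho'=\operatorname{diag}(\epsilon^m,\dots,\epsilon).$$

Put $X=K^{-T}\alpha B$. Then $\operatorname{He}(X\rho)\succ0$, $\operatorname{He}(X\rho')\succ0$ and $A^TX=B^T\alpha B\succ0$. Choose a positive diagonal $D$ so that $\hat X=DXD$ has unit diagonal. For $i<j$ and $\mu=\epsilon^{(j-i)/2}$, the $2\times2$ principal minors give

$$
|\mu\hat X_{ij}+\hat X_{ji}/\mu|<2,\qquad |\hat X_{ij}/\mu+\mu\hat X_{ji}|<2 .
$$

Hence $\hat X\to I$ as $\epsilon\to0$.

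Let $\hat A=DA^TD^{-1}$. The matrix $\Xi=\hat A\hat X$ is symmetric and positive definite. For small $\epsilon$,

$$\operatorname{tr}A=\operatorname{tr}(\Xi\hat X^{-1})\ge\tfrac12\operatorname{tr}\Xi.$$

Thus $\Xi$ is bounded and $\hat A-\Xi\to0$. Products of entries around a cycle are invariant under diagonal similarity, so

$$
A_{12}A_{23}A_{31}=A_{21}A_{32}A_{13}.
$$

For each $K$, this confines $B$ to a null set. A countable union of null sets is null. $\square$

## IV. Control With Actuator Faults

### A. Control Design

Let $\{K_0,\dots,K_{N-1}\}$ be a finite fault-tolerant unmixing set. Choose a Hurwitz polynomial $z^{n-1}+\lambda_{n-1}z^{n-2}+\dots+\lambda_1$, and define

$$
s=e^{(n-1)}+\sum_{i=1}^{n-1}\lambda_ie^{(i-1)},\qquad \Phi=\sum_{i=1}^{n-1}\lambda_ie^{(i)},
$$

$$
\varphi=(1+\varphi_f+\|\Phi\|)(1+\|s\|).
$$

Let $\nu(t)>0$ be continuous, with finite integral $\bar\nu$. The controller is

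$$
u=-\hbar(\zeta)\,\kappa\,K_{\sigma}s,\qquad \dot\zeta=\kappa\|s\|^2,\qquad \zeta(0)=0, \tag{14}
$$

where

$$
\kappa=1+\frac{\varphi^2}{\varphi\|s\|+\nu},\qquad \hbar(\zeta)=\mathrm e^{\zeta^2}\sin^2(\pi\zeta),\qquad \sigma=\lfloor\zeta\rfloor\bmod N .
$$

The robust term is taken from [1], and the cyclic search follows [7], [8]. The law is continuous because $\hbar$ vanishes wherever $\sigma$ changes.

**Theorem 3.** Under Assumptions 1–3, every maximal solution of (1), (2), (14), from any initial state, exists on $[0,\infty)$. The signals $\bar x$, $\zeta$ and $u$ are bounded, $e^{(i)}(t)\to0$ for $0\le i\le n-1$, and $\sigma$ changes only finitely often.

*Proof:* Let $K_*$ serve $B$. Consider the compact convex set of pairs $(\Gamma,\rho)$ with

$$I\preceq\Gamma\preceq\chi I,\qquad 0\preceq\rho\preceq I,\qquad B\rho B^T\succeq c_0I,$$

where $\Gamma$ is symmetric and $\rho$ is diagonal. On this set, the Lyapunov equation

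$$\operatorname{He}(\alpha_0\Gamma B\rho K_*)=2I$$

has a unique solution $\alpha_0(\Gamma,\rho)\succ0$, which depends smoothly on the data. Hence $\alpha_0$ is Lipschitz, and $a_1I\preceq\alpha_0\preceq\mu a_1I$ for some $a_1>0$ and $\mu\ge1$.

Put $\omega=\mu$ until the first jump of $\rho$. After that, put

$$\omega(t)=\min\{\mu,\ 1+\mu(t-t_l)/\tau\},$$

where $t_l$ is the latest jump time. Define $\alpha=\omega\alpha_0$ and $V=\frac12s^T\alpha s$. At each jump, $\omega$ falls from $\mu$ to $1$, so $V$ does not increase.

Between jumps, $\|\dot\alpha\|$ is at most a constant times $1+\varphi_f$, and

$$\dot s=\Phi+f+g\varepsilon-y^{*(n)}+g\rho u.$$

For some constant $\theta$, it follows that

$$
\dot V\le\theta\varphi\|s\|-\beta\,\hbar(\zeta)\dot\zeta,\qquad \beta=\frac{s^T\alpha g\rho K_\sigma s}{\|s\|^2},
$$

with $\beta=1$ when $s=0$. Here $|\beta|\le\bar\beta$ for a constant $\bar\beta$, and $\beta\ge1$ whenever $K_\sigma=K_*$. Since $\varphi\|s\|\le\dot\zeta+\nu$,

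$$
\dot V\le\big(\theta-\beta\hbar(\zeta)\big)\dot\zeta+\theta\nu. \tag{15}
$$

Suppose that the nondecreasing function $\zeta$ is unbounded. Let $j$ be an integer with $K_{j\bmod N}=K_*$, and integrate (15) until $\zeta=j+1$. Using $\int_j^{j+1}\hbar\ge\frac14\mathrm e^{j^2+j/2}$, we obtain

$$
0\le V(0)+\theta\bar\nu+\theta(j+1)+\bar\beta j\,\mathrm e^{j^2}-\tfrac14\mathrm e^{j^2+j/2}.
$$

This fails for large $j$. Hence $\zeta$ is bounded, and $\sigma$ changes finitely often.

Now (15) bounds $V$, and therefore $s$. The Hurwitz filter and Assumption 1 then bound $\bar x$, so the solution is global. Since $\kappa\|s\|\le\|s\|+\varphi$, both $u$ and $\dot s$ are bounded. Finally, $\int_0^\infty\|s\|^2dt\le\sup\zeta<\infty$. Barbalat's lemma gives $s\to0$, and the filter gives $e^{(i)}\to0$ for $i\le n-1$. $\square$

### B. A Converse

A small set might seem sufficient if the controller searches again after each fault. The next theorem shows that such a search can be forced to continue forever.

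**Theorem 4.** Let $p\ge m\ge2$ and $|\mathcal K|<(2p/m)^{m^2p/1024}$. There is a matrix $B$ of full row rank with the following property. Apply to

$$\dot x=f(t)+B\rho(t)u$$

any deterministic causal controller of the form $u=-k(t)K_{\sigma(t)}x$, with $K_{\sigma(t)}\in\mathcal K$ and $k\ge0$ locally integrable. Then there are $f$ and $\rho$, satisfying Assumptions 2 and 3 with $\varphi_f=1$, for which the solution is not global, or $x\not\to0$, or $\sigma$ changes infinitely often.

*Proof:* Take $B$ and $\rho_K$ from Lemma 6. Choose unit vectors $w_K$ and numbers $\lambda_K\ge0$ with

$$w_K^TB\rho_KK=-\lambda_Kw_K^T.$$

Define the signals recursively. At an integer time $l$, let $K=K_{\sigma(l)}$, and choose $w=\pm w_K$ with $w^Tx(l)\ge0$. Set $\rho=\rho_K$ and $f=w$ on $[l,l+1)$. These signals take finitely many values and have dwell time $1$, so they satisfy the assumptions.

If $\sigma$ is constant on $[l,l+1)$, then

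$$\tfrac{d}{dt}w^Tx=k\lambda_Kw^Tx+1,$$

so $\|x(l+1)\|\ge1$. A global solution with eventually constant $\sigma$ therefore cannot converge to zero. $\square$

**Remark 3.** For $n=1$ and $y^*=0$, the law (14) has the form considered in Theorem 4. For fixed $\chi$, Theorems 1, 3 and 4 thus determine the order of the number of bits needed to index the final direction of such a controller. It is $m^2p\log(2p/m)$.

## V. Application to Robotic Systems

Consider a manipulator with $m$ joints and $p$ actuators,

$$
M(q)\ddot q+C(q,\dot q)\dot q+G(q)+\tau_d(t)=B_0u_a, \tag{16}
$$

where the constant transmission matrix $B_0$ is unknown. Assume that $M$ is $C^1$ and symmetric, that $C$ and $G$ are continuous, and that $\tau_d$ is measurable. Assume also the usual bounds

$$
m_0I\preceq M\preceq\chi m_0I,\qquad \|\dot M\|+\|C\|\le k_0\|\dot q\|,\qquad \|G\|+\|\tau_d\|\le k_0,
$$

with $m_0,k_0>0$ unknown.

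**Corollary 1.** Let Assumption 1 hold, and let Assumption 3 hold with $B_0$ in place of $B$. Then (14), with $n=2$ and $\varphi_f=1+\|\dot q\|^2$, gives the conclusions of Theorem 3 for (16). The design depends on the robot only through $m$, $p$ and $\chi$.

*Proof:* Put $\Gamma=\chi m_0M^{-1}$, $B=B_0/(\chi m_0)$ and $f=-M^{-1}(C\dot q+G+\tau_d)$. Assumption 2 holds, and Theorem 3 applies. $\square$

**Remark 4.** The corollary allows arbitrary unknown polarity and cross-coupling of the actuators. It is a solvability result and makes no claim about transients. By Theorem 1, an exhaustive search is impractical for large systems.

## VI. Conclusion

Finitely many control directions suffice for every input matrix of full row rank and every rank-preserving actuator fault. For $m\ge2$ and a fixed ratio of bounds on $\Gamma$, the smallest such set has $2^{\Theta(m^2p\log(2p/m))}$ members. For $m\ge3$, no countable set achieves the same with a continuous auxiliary matrix. Allowing that matrix to jump gives global asymptotic tracking with a terminating search under Assumptions 1–3. Our tracking proof uses the dwell time. Whether a finite set also suffices for faults that are both arbitrarily fast and of unknown depth remains open.

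## References

[1] B. Zhou, X. Huang, and Y. Song, "Asymptotic tracking control of uncertain MIMO nonlinear systems with less conservative controllability conditions," arXiv:2208.01822, 2022.

[2] B. Zhou, K. Zhao, Y. Song, and Z. Chen, "Unified performance control for non-square nonlinear systems with relaxed controllability," arXiv:2411.13252, 2024.

[3] T. Berger, "Fault tolerant funnel control for uncertain linear systems," arXiv:1912.02030, 2019.

[4] T. Berger, A. Ilchmann, and E. P. Ryan, "Funnel control of nonlinear systems," arXiv:2007.10123, 2020.

[5] R. D. Nussbaum, "Some remarks on a conjecture in parameter adaptive control," *Syst. Control Lett.*, vol. 3, 1983.

[6] Z. Chen, "Nussbaum functions in adaptive control with time-varying unknown control coefficients," *Automatica*, vol. 102, 2019.

[7] C. I. Byrnes and J. C. Willems, "Adaptive stabilization of multivariable linear systems," in *Proc. 23rd IEEE Conf. Decis. Control*, 1984.

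[8] B. Mårtensson, "The unmixing problem," *IMA J. Math. Control Inf.*, vol. 8, 1991.

[9] X.-J. Zhu, "A finite spectrum unmixing set for GL(3,R)," in *Computation and Control*. Birkhäuser, 1989.

[10] A. Ilchmann, *Non-Identifier-Based High-Gain Adaptive Control*. Springer, 1993.

[11] O. Kushel, "Unifying matrix stability concepts with a view to applications," *SIAM Rev.*, vol. 61, 2019.

[12] A. Glushchenko and K. Lastochkin, "Exponentially stable MRAC of MIMO switched systems with matched uncertainty and completely unknown control matrix," arXiv:2208.03972, 2022.

[13] A. Scheinker and M. Krstić, "Minimum-seeking for CLFs: Universal semiglobally stabilizing feedback under unknown control directions," *IEEE Trans. Autom. Control*, vol. 58, 2013.

[14] H. E. Warren, "Lower bounds for approximation by nonlinear manifolds," *Trans. Amer. Math. Soc.*, vol. 133, 1968.

[15] N. Alon, "Tools from higher algebra," in *Handbook of Combinatorics*. Elsevier, 1995.

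[16] M. J. Tsatsomeros, "Principal pivot transforms: Properties and applications," *Linear Algebra Appl.*, vol. 307, 2000.

[17] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

[18] K. Murota, "Valuated matroid intersection I: Optimality criteria," *SIAM J. Discrete Math.*, vol. 9, 1996.

[19] S. Muroga, *Threshold Logic and Its Applications*. Wiley, 1971.

[20] N. Alon, "The number of polytopes, configurations and real matroids," *Mathematika*, vol. 33, 1986.
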